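\documentclass[aps,prb,a4paper]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\s}{\sigma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Peq}{P_{\rm eq}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\op}{{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tap}{{\sc tap}}

\begin{document}

\title{An extremizing principle for the free energy reached by stable
protocols in spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how close to equilibrium a spherical multi-$p$-spin model in zero
field can be brought by a protocol that depends stably on the couplings.
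Such protocols include Langevin dynamics from a random start, with any
temperature schedule of size-independent duration, and Lipschitz
algorithms. Let $P$ be the minimum of the Crisanti--Sommers functional over
order parameters $0\le x(q)\le1$ that need not be monotone. We prove that,
for every finite mixture and every temperature, Langevin dynamics on a
slowly inflated sphere reaches free entropy $P$ to any accuracy. We also
prove that no stable protocol does better, provided the correlator $f$ has
$f'''/(f'')^{3/2}$ unimodal, as in the single-$p$, $2+p$ and $3+4$ models.
For these models this determines, throughout the glass phase, the least
relative entropy per spin to the Gibbs measure that a stable sampler can
achieve. For an arbitrary mixture we prove optimality above the dynamical
temperature and at low enough temperature. In between, the upper bound
carries an explicit extra term.
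\end{abstract}

\maketitle

The state of a glass depends on how it was prepared. Two samples at the same
temperature may differ in energy and in entropy, and neither is described by
the Gibbs measure. One would like to know how close to equilibrium the best
preparation can come, and whether a static computation gives the answer.

Mean-field models allow a precise formulation. In the spherical
single-$p$-spin model the solution of Cugliandolo and Kurchan \cite{CK}
predicts relaxation to the threshold states at every temperature below the
dynamical transition $T_d$. When several interaction orders are present,
states cross and split as the temperature varies \cite{BFP}. Capone,
Castellani, Giardina and Ricci-Tersenghi \cite{CCGR} argued that the
asymptotic state then depends on the cooling schedule. They found a whole
family of marginal states compatible with the static computation, and asked
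for an extremizing principle that selects among them. Later work has
confirmed how sensitive these models are to the protocol
\cite{Sun,FFR,Baldwin}. For the quench to zero temperature, asymptotic
energies have recently been derived under an aging ansatz and an assumed
selection rule \cite{Lang}.

Here we extremize over the protocols themselves, and find that the optimum
obeys a static principle. The equilibrium free entropy is the minimum of the
Crisanti--Sommers functional over nondecreasing functions
$x:[0,1]\to[0,1]$. We drop the monotonicity and keep the bound $x\le1$. The
resulting value is reached, in every mixture, by holding the temperature
fixed and slowly inflating the sphere. For a class of mixtures that contains
the $3+4$ model of Ref.~\onlinecite{CCGR}, no stable protocol exceeds it at
any temperature.

The closest earlier results concern the two ends of the temperature axis. At
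$T=0$ only the energy matters. Subag \cite{Subag} gave an algorithm reaching
the energy $-\int_0^1\sqrt{f''}$. El Alaoui, Montanari and Sellke \cite{AMS}
introduced non-monotone order parameters to describe such values, and Huang
and Sellke \cite{HS} proved them optimal among Lipschitz algorithms. At high
temperature the Gibbs measure can be sampled when $(1-q)^2f''(q)<T^2$ for
all $q$ \cite{HMP,HMRW}; see also Ref.~\onlinecite{SZ}. Shattering is known
to obstruct stable sampling \cite{AMSshatter}, and a sampling threshold is
known in the continuous random energy model \cite{Ho}. We know of no earlier
determination of what stable samplers can achieve inside the glass phase of
a $p$-spin model, where energy and entropy must be traded against each
other.

The upper bound does not use the overlap gap property. Its proof is
thermodynamic. We show that a relaxed system obeys an equation of state,
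which bounds the pressure that it exerts on the sphere in terms of the
radius alone. Inflation, together with the second law, gives the lower bound
on the free entropy. For the upper bound we take the output of an arbitrary
stable protocol and deflate the sphere. A protocol that did too well would
end with more than the equilibrium free entropy of a smaller sphere.

Section \ref{sec:model} defines the model and the protocols. Section
\ref{sec:principle} states the results and solves the variational problem.
The equation of state is proved in Section \ref{sec:dyn} and integrated in
Section \ref{sec:cycle}. Section \ref{sec:summary} lists what remains open,
and Appendix \ref{sec:app} contains the random matrix estimates.

\section{The model}\label{sec:model}

For $\s,\s'\in\R^N$ let $\ip{\s}{\s'}=\s\cdot\s'/N$ and
$\|\s\|^2=\ip\s\s$. The Euclidean norm is $|\cdot|$, and
$\tr=N^{-1}\operatorname{Tr}$. A \emph{mixture} is a nonzero polynomial
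$f(q)=\sum_{p\ge2}c_p^2q^p$. The Hamiltonian is
\begin{equation}
\mathcal H(\s)=-\sum_p c_pN^{-(p-1)/2}\sum_{i_1,\dots,i_p=1}^N
J_{i_1\dots i_p}\s_{i_1}\cdots\s_{i_p},
\end{equation}
with independent standard Gaussian couplings $J=(J_\alpha)$. We fix
$T=1/\beta>0$ and put $H=-\beta\mathcal H$ and $\xi=\beta^2f$, so that
$\E H(\s)H(\s')=N\xi(\ip\s{\s'})$. The dynamical temperature is given by
$T_d^2=\sup_{0<q<1}(1-q)f'(q)/q$. ``With high probability'' means with
probability tending to one as $N\to\infty$.

Let $\nu$ be the uniform measure on the sphere $\|\s\|=1$ and
$\pi=e^H\nu/Z$ the Gibbs measure. The \emph{free entropy} of a probability
measure $\rho$ on the sphere is
\begin{equation}\label{eq:Phi}
\Phi(\rho)=\frac1N\Big[\int H\,d\rho-\KL(\rho\,\|\,\nu)\Big]
=\frac1N\big[\log Z-\KL(\rho\,\|\,\pi)\big],
\end{equation}
where $\KL$ is the relative entropy. Thus $-T\Phi$ is the off-equilibrium
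free energy density.

A protocol is a sequence of measurable maps $m(J,\omega)\in\R^N$, where the
seed $\omega$ is independent of $J$. We call it \emph{stable} if
$m(\cdot,\omega)$ belongs to the Gaussian Sobolev space $W^{1,2}$ for almost
every $\omega$, and
\begin{equation}\label{eq:stable}
\E\|\nabla_Jm\|_\HS^2=\E\sum_{i,\alpha}
\Big(\frac{\partial m_i}{\partial J_\alpha}\Big)^2=o(N^2).
\end{equation}
No regularity in $\omega$ is required. A \emph{stable sampler} is a stable
protocol with values in the sphere, and $\rho_J$ denotes the law of its
output given $J$.

An $L$-Lipschitz function of $J$ has $\|\nabla_Jm\|^2_\HS\le L^2N$, so it is
stable if $L=o(\sqrt N)$. A polynomial of degree $o(N)$ with
$\E\|m\|^2=O(1)$ is stable, and remains so if one adds Gaussian noise of
fixed variance and normalizes. By Gronwall's inequality, Langevin dynamics
from a random start is stable for any bounded temperature schedule whose
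duration does not depend on $N$.

Call a measurable $x:[0,1]\to[0,1]$ \emph{admissible} if $x=1$ near $q=1$.
With $\hat x(q)=\int_q^1x$, the Crisanti--Sommers functional \cite{CS} is
\begin{equation}\label{eq:CS}
\mathcal C_\xi(x)=\frac12\int_0^1\Big[\xi'(q)x(q)+\frac1{\hat x(q)}
-\frac1{1-q}\Big]dq .
\end{equation}
We use the following theorem of Talagrand and Chen \cite{Talagrand,Chen}:
$N^{-1}\log Z$ converges in probability to the infimum of $\mathcal C_\xi$
over nondecreasing admissible $x$, and this infimum is attained.

The model on the sphere $\|\s\|^2=r$ is the model with correlator
$\xi(r\,\cdot)$. For $0<r\le1$ we define
\begin{equation}\label{eq:P}
P(r)=\inf_{x\ \rm admissible}\mathcal C_{\xi(r\cdot)}(x),\qquad
\Peq(r)=\inf_{x\ \rm admissible,\ nondecreasing}\mathcal C_{\xi(r\cdot)}(x),
\end{equation}
and write $P=P(1)$, $\Peq=\Peq(1)$. Both functions are continuous, and
$P(r)\le\Peq(r)\le\xi(r)/2$.

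\section{The extremizing principle}\label{sec:principle}

For $0\le q<r$ let
\begin{equation}\label{eq:Lambda}
\Lambda_r(q)=\frac1{r-q}+\xi'(r)-\xi'(q).
\end{equation}
This will be the Lagrange multiplier of the spherical constraint, or
\emph{pressure}, in a state of self-overlap $q$. Let $q_-(r)$ be the largest
minimizer of $\Lambda_r$. Let $q_m(r)$ be the largest solution in $[0,r)$ of
the marginality condition
\begin{equation}\label{eq:marginal}
(r-q)^2\xi''(q)=1,
\end{equation}
with $q_m(r)=0$ if there is none. Put
\begin{equation}
\lambda_-(r)=\Lambda_r(q_-(r)),\qquad \lambda_+(r)=\Lambda_r(q_m(r)),\qquad
\Delta=\frac12\int_{r_*}^1[\lambda_+(r)-\lambda_-(r)]\,dr\ \ge0,
\end{equation}
where $r_*$ is the largest $r\le1$ with $P(r)=\Peq(r)$. We shall see that
this equality holds for all small $r$. Finally let
\begin{equation}
y(q)=\frac{f'''(q)}{2f''(q)^{3/2}} .
\end{equation}
We call $y$ \emph{unimodal} if, for some $a\in[0,1]$, it is nondecreasing on
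$(0,a)$ and nonincreasing on $(a,1)$.

\begin{theorem}\label{thm:main}
Let $f$ be a mixture, $T>0$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] There is a stable sampler with $\Phi(\rho_J)\ge P-\varepsilon$
with high probability. It runs Langevin dynamics at temperature $T$, for a
time independent of $N$, under a soft spherical constraint whose radius is
slowly increased.
\item[(ii)] Every stable sampler has
$\Phi(\rho_J)\le P+\Delta+\varepsilon$ with high probability.
\item[(iii)] If $y$ is unimodal, then $\Delta=0$ for all $T$. For any
mixture, $\Delta=0$ if $T\ge T_d$ or if $T<T_0(f)$, for some $T_0(f)>0$.
\end{enumerate}
\end{theorem}

The sign of $y'$ is that of $2f''f''''-3(f''')^2$. A direct computation shows
that $y$ is unimodal for the single-$p$-spin models, for all $2+p$ and
$p+(p+1)$ models, and for all mixtures of degree at most four.

\begin{corollary}\label{cor}
Suppose that $y$ is unimodal, and let $x_T$ be the admissible minimizer of
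$\mathcal C_\xi$.
\begin{enumerate}
\item[(a)] Every stable sampler has
$\KL(\rho_J\|\pi)\ge N(\Peq-P-\varepsilon)$ with high probability, and
inflation achieves $N(\Peq-P+\varepsilon)$, for every $\varepsilon>0$. If
$f''(0)=0$, then $\Peq>P$ exactly when $T<T_d$.
\item[(b)] Let $0<\varepsilon<\beta^2$. If a stable sampler has
$\Phi(\rho_J)\ge P-\varepsilon$ with high probability, then with high
probability its energy density $N^{-1}\int\mathcal H\,d\rho_J$ is within
$(2+f(1))\sqrt\varepsilon$ of $E(T)=-\beta\int_0^1f'x_T$.
\end{enumerate}
\end{corollary}

Thus, for these models, the principle fixes the energy $E(T)$ and the
entropy $P+\beta E(T)$ of every optimal protocol. By Theorem
\ref{thm:main}, no stable sampler has a larger entropy at that energy.

\subsection{The variational problem}

\begin{lemma}\label{lem:var}
The infimum defining $P(r)$ is attained at a unique $x$ (up to null sets),
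and
\begin{equation}\label{eq:integral}
P(r)=\frac12\int_0^r\Big[\lambda_-(u)-\frac1u\Big]du .
\end{equation}
\end{lemma}

\begin{proof}
Replacing $\xi$ by $\xi(r\,\cdot)$ replaces $\Lambda_u(q)$ by
$r\Lambda_{ru}(rq)$, so we may take $r=1$. The map $x\mapsto w$, with
$w(q)=q+\hat x(q)$, is a bijection from admissible functions onto the
nondecreasing $1$-Lipschitz functions that equal $1$ near $q=1$. Since
$\xi'(0)=0$,
\[
\int_0^1\xi'x=\int_0^1\xi''\hat x=\xi(1)-\int_0^1\xi''(q)(1-w(q))\,dq,\qquad
\frac1{\hat x(q)}-\frac1{1-q}=\int_{w(q)}^1\frac{du}{(u-q)^2}.
\]
Now $\partial_q\Lambda_u(q)=(u-q)^{-2}-\xi''(q)$. Let $k(u)$ be the length
of the interval $\{q:w(q)<u\}$. Exchanging the integrals gives
\[
2\mathcal C_\xi(x)=\xi(1)+\int_0^1[\Lambda_u(k(u))-\Lambda_u(0)]\,du
=\int_0^1\Big[\Lambda_u(k(u))-\frac1u\Big]du .
\]
This proves the inequality $\ge$ in (\ref{eq:integral}).

The function $q_-$ is nondecreasing, because $\partial_q\Lambda_u$ decreases
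with $u$. Where $q_-(u)>0$ we have $u-q_-(u)=\xi''(q_-(u))^{-1/2}$, which is
nonincreasing. Hence $q_-(u')-q_-(u)\ge u'-u$ whenever $u'>u$ and
$q_-(u)>0$. It follows that
\begin{equation}\label{eq:w}
w(q)=\inf\big(\{u\le1:q_-(u)>q\}\cup\{1\}\big)
\end{equation}
is nondecreasing and $1$-Lipschitz. It equals $1$ for $q\ge q_-(1)$, and it
has $k=q_-$ almost everywhere. So $x=1-w'$ gives equality. Uniqueness
follows from the strict convexity of $\mathcal C_\xi$ in $\hat x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
We have $\Lambda_r(q)-\Lambda_r(0)=q/[r(r-q)]-\xi'(q)$. So the radii
$r\le1$ for which $q=0$ is a minimizer form an interval $(0,r_d]$, and
$r_d=1$ exactly when $T\ge T_d$. On this interval Lemma \ref{lem:var} gives
$P(r)=\xi(r)/2$. Hence $r_*\ge r_d>0$, and $\Delta=0$ for $T\ge T_d$.

In the other two cases $\{q\in(0,1):Ty(q)>1\}$ is an interval $(a_1,a_2)$,
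and $y$ is nondecreasing on $(0,a_1)$; we put $a_1=a_2=0$ if the set is
empty. This is clear if $y$ is unimodal. It holds with $a_1=0$ for any
mixture at small $T$: if $f''(0)>0$ then $y$ is bounded, and otherwise $y$
is decreasing near $0$ and diverges there.

Let $g(q)=q+Tf''(q)^{-1/2}$. Then $g'=1-Ty$, and $\partial_q\Lambda_r(q)$
has the sign of $g(q)-r$. A positive minimizer of $\Lambda_r$ satisfies
$g=r$ and $g'\ge0$, so it lies outside $(a_1,a_2)$. The function $g$ is
analytic and not constant, so it increases strictly on $(0,a_1]$ and on
$[a_2,1]$.

If $q_-(r)>a_1$, then $q_-(r)\ge a_2$ is the largest solution of $g=r$, and
$\lambda_+(r)=\lambda_-(r)$. Suppose instead that $q_-(r)\le a_1$. For
$u\le r$ and $0<q<q_-(r)$ we then have $q_-(u)>q$ if and only if $u>g(q)$.
By (\ref{eq:w}), rescaled to radius $r$, the minimizer is $x(q/r)=Ty(q)$ for
$q<q_-(r)$ and $x=1$ beyond. It is nondecreasing, so $r\le r_*$. Therefore
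$\lambda_+=\lambda_-$ on $(r_*,1]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}, given Theorem \ref{thm:main}]
The bounds in (a) follow from (\ref{eq:Phi}), and $P=\Peq$ for $T\ge T_d$.
Let $f''(0)=0$ and $T<T_d$. Positive values of $q_-$ satisfy
$\xi''(q_-)\ge1$, so they stay away from $0$, and $x_T=1$ near $0$ by
(\ref{eq:w}). But $x_T\not\equiv1$, since $P<\xi(1)/2$. The unique minimizer
is therefore not monotone, and $P<\Peq$.

For (b), let $E$ be the energy density and $e_0=\int f'x_T\le f(1)$. Apply
the upper bound at $\beta'=\beta\pm\sqrt\varepsilon$ to the same sampler,
and use $x_T$ as a trial function. With high probability,
\[
P-\varepsilon-(\beta'-\beta)E\le P+\tfrac12(\beta'^2-\beta^2)e_0+\varepsilon .
\]
The two signs give $|E+\beta e_0|\le(2+e_0/2)\sqrt\varepsilon$.
\end{proof}

\subsection{The case of the $3+4$ model}

Here $y$ is decreasing and $f''(0)=0$. For $T<T_d$ the minimizer is
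\begin{equation}
x_T(q)=\begin{cases}1,&q<q_a,\\ Ty(q),&q_a<q<q_m(1),\\ 1,&q>q_m(1),\end{cases}
\qquad\text{where}\qquad
\frac{\sqrt{f''(q_a)}}{f'(q_a)}-\frac1{q_a\sqrt{f''(q_a)}}=\beta .
\end{equation}
The last equation combines (\ref{eq:marginal}) with
$\Lambda_r(q_a)=\Lambda_r(0)$ at $r=r_d$. Its left side is the inverse
effective temperature that the aging ansatz assigns to threshold states of
self-overlap $q_a$.

Above the static temperature $\Peq=\xi(1)/2$, and the least relative entropy
per spin is
\begin{equation}
\Peq-P=\frac12\int_0^1\max_{0\le q<r}\Big[\beta^2f'(q)-\frac q{r(r-q)}\Big]dr .
\end{equation}
As $T\to0$, Eq.~(\ref{eq:integral}) gives $TP\to\int_0^1\sqrt{f''}$ for
every mixture, in agreement with Refs.~\onlinecite{Subag,HS}.

\section{The dynamics}\label{sec:dyn}

Let $\cK$ be the set of $J$ for which each coupling tensor, as a multilinear
form on Euclidean unit vectors, has norm at most $C\sqrt N$. It is closed
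and convex. By a net argument it has probability $1-o(1)$ for a suitable
$C$. For $J\in\cK$ and bounded $\|\s\|$, the quantities $H/N$, $\nabla H$,
$\nabla^2H$ and $\nabla^3H[v]$ with $\|v\|\le2$ are bounded and Lipschitz in
$\s$, with constants independent of $N$. Here vectors are measured by
$\|\cdot\|$ and matrices by the operator norm. A change $\delta J$ of the
couplings produces changes
\begin{equation}\label{eq:dJ}
|\delta\nabla H|\le C|\delta J|,\qquad
\|\delta\nabla^2H\|_\HS+\|\delta\nabla^3H[v]\|_\HS\le C|\delta J|/\sqrt N .
\end{equation}
The next lemma, proved in Appendix \ref{sec:app}, holds uniformly over
configurations. It can therefore be applied to configurations that depend on
$J$ in any way.

\begin{lemma}\label{lem:wick}
(a) There are sets $\cG_N\subset\cK$ of probability $1-o(1)$ with the
following property. Fix $n\ge0$, and let $\s^0,\dots,\s^n,v$ have norm at
most $2$. Put $X_j=\nabla^2H(\s^j)$. Then, uniformly in these vectors and in
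$J\in\cG_N$,
\begin{equation}\label{eq:wick}
\tr(YX_1\cdots X_n)=\sum_{j=1}^n\kappa_j\,\tr(X_1\cdots X_{j-1})\,
\tr(X_{j+1}\cdots X_n)+o(1),
\end{equation}
both for $Y=\nabla^2H(\s^0)$ with $\kappa_j=\xi''(\ip{\s^0}{\s^j})$, and for
$Y=\nabla^3H(\s^0)[v]$ with $\kappa_j=\xi'''(\ip{\s^0}{\s^j})\ip v{\s^j}$.
In particular the spectral measure of $\nabla^2H(\s)$ is uniformly close to
the semicircle law of variance $\xi''(\|\s\|^2)$.

(b) For every $\gamma>0$ there is $k$ such that, with high probability, for
all $\|\s\|\le2$ at most $k$ eigenvalues of $\nabla^2H(\s)$ exceed
$2\sqrt{\xi''(\|\s\|^2)}+\gamma$.
\end{lemma}

We impose the spherical constraint softly. Let $V(s)=K(\sqrt{1+s^2}-1)$ with
$K\ge1$. Fix a smooth cutoff $\zeta$ equal to $1$ on $[0,2]$ and to $0$ on
$[3,\infty)$. For $0<r\le1$ consider
\begin{equation}\label{eq:langevin}
d\s_t=\nabla U_r(\s_t)\,dt+\sqrt2\,dW_t,\qquad
U_r(\s)=\zeta(\|\s\|^2)H(\s)-NV(\|\s\|^2-r).
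\end{equation}
If $J\notin\cK$, we replace $J$ in $U_r$ by the nearest point of $\cK$. The
dynamics is reversible for $\pi_r=e^{U_r}d\s/Z_r$. On $\|\s\|^2\le2$ the
drift is $\nabla H-\lambda(\s)\s$, where
\begin{equation}
\lambda(\s)=2V'(\|\s\|^2-r)\in[-2K,2K]
\end{equation}
is the pressure.

The matrix $\nabla^2U_r$ is globally bounded and Lipschitz. By Gronwall's
inequality, $\s_t$ is a Lipschitz function of $J$, of $\s_0$ and of the
noise (in the Cameron--Martin norm), with constant at most $Ce^{Ct}$. Hence
running the dynamics for a bounded time preserves stability. So does the map
\begin{equation}
M_t(\s)=\E[\s_t\,|\,J,\ \s_0=\s].
\end{equation}
Also $\frac d{dt}\E\|\s_t\|^2\le C-\E\|\s_t\|^2$ for every $J$, so second
moments stay bounded uniformly in time.

Let $I(\rho)=\int\|\nabla\log(d\rho/d\pi_r)\|^2d\rho$ be the Fisher
information per spin, and $\rho_t$ the law of $\s_t$. We use two standard
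facts about diffusions with bounded Hessian \cite{BGL}:
\begin{equation}\label{eq:fisher}
\frac d{dt}\KL(\rho_t\|\pi_r)=-NI(\rho_t),\qquad
I(\rho_t)\le e^{Ct}I(\rho_0).
\end{equation}

\subsection{Local equilibrium}

Fix $r$ and $K$. A \emph{local equilibrium} is a sequence of couplings
$J\in\cG_N$ and laws $\rho$ on $\R^N$ with smooth positive densities, along
which $N\to\infty$ and:
\begin{itemize}
\item $\int\|\s\|^2d\rho$ is bounded;
\item $I(\rho)\to0$;
\item $\rho$ satisfies a Poincar\'e inequality with constant $o(N)$.
\end{itemize}
In this subsection $\E$ averages over $\s_0\sim\rho$ and the noise only, and
$M_t$ stands for $M_t(\s_0)$.

That small entropy production forces the fluctuation-dissipation relation is
an idea of Cugliandolo, Dean and Kurchan \cite{CDK}; see also
Ref.~\onlinecite{LMRRW}. The equation for the correlation below is that of
Ref.~\onlinecite{CHS}, and the link between the response and semicircular
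processes is from Ref.~\onlinecite{GM}. The last step is a form of the
dynamical \tap\ equations \cite{Biroli}. We need these relations for
arbitrary disorder-dependent $\rho$, so we prove them.

\begin{proposition}\label{prop:local}
For each $r_0\in(0,1]$ there are $C_0$ and $K_0\ge2C_0/r_0$ such that the
following holds for $K\ge K_0$ and $r\in[r_0,1]$. Every local equilibrium
has a subsequence along which $\|\s_0\|^2\to s$ in probability, with
$|s-r|\le C_0/K$. Moreover there is $q\in[0,s)$ such that
$\lambda=2V'(s-r)$ satisfies
\begin{equation}\label{eq:plateau}
\lambda=\Lambda_s(q)\le\Lambda_s(u)\qquad\text{for all }u\in[q,s),
\end{equation}
and, with $\chi=s-q$ and $\mu=1/\chi+\chi\xi''(q)$,
\begin{equation}\label{eq:tap}
\lim_{\tau\to\infty}\limsup_{N}\,
\E\Big[\big|\|M_\tau\|^2-q\big|+\|\nabla H(M_\tau)-\mu M_\tau\|\Big]=0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $G(t,u)=\partial\s_t/\partial\s_u$. It solves
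$\partial_tG=\nabla^2U_r(\s_t)G$ with $G(u,u)=1$, and
$\nabla M_t=\E[G(t,0)|\s_0]$. Apply the Poincar\'e inequality to the initial
condition and the noise. All overlaps and all normalized traces of products
of $G$'s used below have variance $o(1)$ at fixed times, since their
gradients have mean square $O(1/N)$. The same inequality bounds all moments
of $\|\s_t\|$.

\emph{Step 1: reversibility.} Let $L$ be the generator and
$z=\nabla\log(d\rho/d\pi_r)$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\partial_b\,\E\ip{M_a}{M_b}=\E\ip{M_a}{LM_b}
=-\E\tr(\nabla M_a\nabla M_b^{\sf T})-\E\ip{M_a}{(\nabla M_b)z}.
\end{equation}
The last term is $O(\sqrt{I(\rho)})=o(1)$, locally uniformly in $a,b$. The
trace term is symmetric in $a,b$ and equicontinuous. Along a subsequence we
therefore have
\begin{equation}\label{eq:cR}
\E\ip{M_a}{M_b}\to c(a+b),\qquad
\E\tr(\nabla M_a\nabla M_b^{\sf T})\to R(a+b),\qquad R=-c',
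\end{equation}
for a $C^1$ function $c$. Taking $a=b$ shows that $c\ge0$ and $R\ge0$. Also
$R(0)=1$. Put $s=c(0)$ and $q=c(\infty)\in[0,s)$.

By (\ref{eq:fisher}), $\rho_u$ is a local equilibrium for each fixed $u$.
For $O(\s)=\ip\s{M_t(\s)}$, integration by parts gives
$|\frac d{du}\E O(\s_u)|\le C\sqrt{I(\rho_u)}\to0$. So (\ref{eq:cR}) holds
for $\rho_u$ with the same function $c$.

\emph{Step 2: the radius.} At $a=b=0$, Eq.~(\ref{eq:ibp}) gives
$\lambda s=1+\lim\E\ip{\s_0}{\nabla(\zeta H)(\s_0)}$. Since all degrees are
at least two, $|\ip\s{\nabla(\zeta H)}|\le C\|\s\|^2$, with $C$ independent
of $K$. Thus $|\lambda-1/s|\le C$. For large $K$ the bound $\lambda\ge-C$
forces $s\ge r_0/2$. Then $|\lambda|\le C+2/r_0$, so $|s-r|\le C_0/K$ and
$s<2$. Consequently, at each fixed time, $\nabla^2U_r(\s_t)$ equals
$\nabla^2H(\s_t)-\lambda$ up to a bounded matrix of rank one and a matrix
whose norm tends to zero in probability.

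\emph{Step 3: the response.} Expand $G(t,0)$ in its time-ordered series,
which converges in operator norm uniformly in $N$. Apply (\ref{eq:wick})
term by term; by multilinearity it remains valid when scalars are added to
the $X_j$. Resumming the factors on the two sides of $X_j$ gives
\[
\E\tr\big[\nabla^2H(\s_t)G(t,0)\big]
=\int_0^t\E\big[\xi''(\ip{\s_t}{\s_u})\tr G(t,u)\tr G(u,0)\big]du+o(1).
\]
Put $\Sigma=\xi''(c)R=-\frac d{dt}\xi'(c)\ge0$. In the limit,
$R'(t)=-\lambda R(t)+\int_0^t\Sigma(t-u)R(u)\,du$. With $b(t)=s-c(t)$ this
integrates to
\begin{equation}\label{eq:mct}
R(t)=1-\lambda b(t)+\int_0^t\Sigma(u)\,b(t-u)\,du .
\end{equation}
As $t\to\infty$ the right side tends to $\chi[\Lambda_s(q)-\lambda]$. This
limit vanishes because $R$ is integrable. Since $b$ is nondecreasing,
(\ref{eq:mct}) also gives $0\le R(t)\le b(t)[\Lambda_s(c(t))-\lambda]$ for
$t>0$. This proves (\ref{eq:plateau}).

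\emph{Step 4: the \tap\ equation.} Fix $\tau$, and let $v=v(\s_0)$ satisfy
$\|v\|\le1$. The martingale $m_u=M_{\tau-u}(\s_u)$ runs from $M_\tau$ to
$\s_\tau$, with $dm_u=\sqrt2\,\nabla M_{\tau-u}(\s_u)\,dW_u$. By It\^o's
formula,
\[
\E\ip v{\nabla H(\s_\tau)-\nabla H(M_\tau)}
=\int_0^\tau\E\tr\big[\nabla^3H(m_u)[v]\,G(\tau,u)\,
\widetilde G(\tau,u)^{\sf T}\big]du ,
\]
where $\widetilde G$ belongs to an independent continuation from $\s_u$.
Expand both Jacobians and apply (\ref{eq:wick}). They contribute equally, so
up to $o(1)$ the integrand is
\[
2\int_u^\tau\E\Big[\xi'''(\ip{m_u}{\s_t})\,\ip v{\s_t}\,\tr G(\tau,t)\,
\tr\big(G(t,u)\widetilde G(\tau,u)^{\sf T}\big)\Big]dt .
\]
By Step 1, $\ip{m_u}{\s_t}\to c(\tau+t-2u)$ in probability. The two traces
tend to $R(\tau-t)$ and $R(\tau+t-2u)$. Integrating over $u\in[0,t]$, we
obtain
\begin{equation}\label{eq:onsager}
\E\ip v{\nabla H(\s_\tau)-\nabla H(M_\tau)}
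=\int_0^\tau R(\tau-t)\big[\xi''(c(\tau-t))-\xi''(c(\tau+t))\big]
\E\ip v{M_t}\,dt+o(1).
\end{equation}

We now let $\tau\to\infty$ after $N\to\infty$. We have
$\E\|M_t-M_\tau\|^2\to c(2t)+c(2\tau)-2c(t+\tau)$, which vanishes as
$t,\tau\to\infty$. Since $R$ is integrable, the right side of
(\ref{eq:onsager}) equals $[\xi'(s)-\xi'(q)-\chi\xi''(q)]\,\E\ip v{M_\tau}$
up to a vanishing error. On the left,
\[
\E\ip v{\nabla H(\s_\tau)}=\E\ip v{\partial_\tau M_\tau+\lambda M_\tau}+o(1),
\qquad \partial_\tau M_\tau=\E[\nabla U_r(\s_\tau)\,|\,\s_0].
\]
Because $\nabla U_r$ is Lipschitz, $\partial_\tau M_\tau$ differs in $L^2$
from $(M_{\tau+h}-M_\tau)/h$ by at most $C\sqrt{b(h)}+o(1)$. Letting
$\tau\to\infty$ and then $h\to0$ shows that it is negligible.

By (\ref{eq:plateau}), $\lambda-\xi'(s)+\xi'(q)+\chi\xi''(q)=\mu$. Hence
$\E\ip v{\nabla H(M_\tau)-\mu M_\tau}$ vanishes in the double limit. Choose
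$v$ of norm one and parallel to $\nabla H(M_\tau)-\mu M_\tau$. Together with
$\|M_\tau\|^2\to c(2\tau)$, this proves (\ref{eq:tap}).
\end{proof}

\subsection{Gapped states are not found}

Call a pair $(q,\mu)$ \emph{gapped} if $0<q<2$ and $\mu>2\sqrt{\xi''(q)}$.
Call $m$ a \emph{$(q,\mu,\delta)$-well} if $|\|m\|^2-q|\le\delta$ and
$\|\nabla H(m)-\mu m\|\le\delta$.

Huang and Sellke \cite{HSwells} proved that Langevin dynamics from a random
start does not find wells, and asked about more general algorithms. Sellke
\cite{Sellke} reduced the question for algorithms of bounded degree to
Lipschitz ones. We borrow from the latter paper the choice of a spectral gap
by pigeonhole. The rest of our argument is a Gaussian integration by parts.

\begin{proposition}\label{prop:wells}
For every gapped pair there is $\delta=\delta(q,\mu)\in(0,1)$ such that the
output of any stable protocol is a $(q,\mu,\delta)$-well with probability
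$o(1)$.
\end{proposition}

\begin{proof}
Put $4\gamma=\mu-2\sqrt{\xi''(q)}$, $F(J,m)=\nabla H(m)-\mu m$ and
$A(J,m)=\mu-\nabla^2H(m)$. Constants in this proof depend only on $\xi$, $q$
and $\mu$.

By Lemma \ref{lem:wick}(b), with high probability $A$ has at most $k$
eigenvalues below $2\gamma$ whenever $\|m\|^2$ is close to $q$. Divide
$(\gamma,2\gamma)$ into $k+1$ equal open intervals. One of them contains no
eigenvalue. It therefore suffices to fix one interval, with midpoint
$\theta$, and to show that $(J,m)\in\mathcal W$ has probability $o(1)$. Here
$\mathcal W$ is the set of pairs such that $J\in\cK$, $m$ is a
$(q,\mu,\delta)$-well, and $A$ has no eigenvalue in the interval and at most
$k$ below it.

Let $\mathcal W'$ be the open Euclidean $\delta\sqrt N$-neighborhood of
$\mathcal W$. By (\ref{eq:dJ}), a displacement of size $d\sqrt N$ changes
$F$ in the norm $\|\cdot\|$, and $A$ in operator norm, by $O(d)$. For small
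$\delta$ the gap around $\theta$ thus persists within distance
$O(\delta\sqrt N)$ of $\mathcal W$. There the spectral projector $\Pi(J,m)$
of $A$ on $(\theta,\infty)$ is smooth and has corank at most $k$. Its
derivative along a Euclidean unit vector has operator norm $O(N^{-1/2})$.

\emph{Step 1: an exact equation.} For $(J,m)\in\mathcal W'$ consider the
equation
\begin{equation}\label{eq:implicit}
\Pi(J,n)F(J,n)-(1-\Pi(J,m))(n-m)=0
\end{equation}
for $n\in\R^N$. At $n=m$ its left side has norm $O(\delta)$. For
$\|n-m\|=O(\delta)$ its derivative in $n$ is $-\widetilde A(J,m)+O(\delta)$,
where $\widetilde A=\Pi A+1-\Pi$ has a bounded inverse. Indeed, the term
containing the derivative of $\Pi$ is $O(\delta)$ because
$\|F\|=O(\delta)$.

By the contraction principle and the implicit function theorem,
(\ref{eq:implicit}) has a unique solution $n(J,m)$ with
$\|n-m\|\le C\delta$. It is smooth, and its derivative has bounded operator
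norm. The two terms in (\ref{eq:implicit}) are the same vector, which is
fixed by $\Pi(J,n)$ and annihilated by $\Pi(J,m)$. These projectors differ
by less than $1$ in norm, so the vector is zero:
\begin{equation}\label{eq:exact}
\Pi(J,n)F(J,n)=0\qquad\text{on }\mathcal W' .
\end{equation}

\emph{Step 2: the response to the couplings.} Substitute the protocol
$m(J,\omega)$, and let $D$ be the total derivative of $n$ in $J$. Then
$\|D\|_\HS\le C(\sqrt N+\|\nabla_Jm\|_\HS)$. Write $H(\s)=J\cdot\psi(\s)$,
and put $B=\partial_JF=\nabla\psi(n)^{\sf T}$. From now on all matrices are
evaluated at $(J,n)$. Differentiating (\ref{eq:exact}) gives
\[
\Pi(B-AD)+E_1+E_2D=0,\qquad \|E_1\|_\op+\|E_2\|_\op\le C\delta ,
\]
where $E_1$ and $E_2$ come from the derivatives of $\Pi$ in $J$ and in $n$.
Equivalently, $(\widetilde A-E_2)D=\Pi B+E_1+(1-\Pi)D$. Hence
\begin{equation}\label{eq:D}
D=\widetilde A^{-1}\Pi B+E_3+D_0,\qquad \|E_3\|_\op\le C\delta,\quad
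\operatorname{rank}D_0\le k,\quad \|D_0\|_\HS\le C\|D\|_\HS .
\end{equation}

\emph{Step 3: integration by parts.} Choose a smooth $\varphi(J,m)\in[0,1]$
that equals $1$ on $\mathcal W$, is supported in $\mathcal W'$, and has
gradient at most $C/(\delta\sqrt N)$. Let $e(\s)=\nabla\psi(\s)\s$, so that
$\s\cdot\nabla H(\s)=J\cdot e(\s)$. We have $|e(n)|\le C\sqrt N$ and
$\|\nabla e(n)\|_\op\le C$. Gaussian integration by parts in $J$ gives
\begin{equation}\label{eq:stein}
\E\big[\varphi\,\ip n{\nabla H(n)}\big]
=\E\big[\varphi\,\tr(D\,\nabla e(n))\big]
+N^{-1}\E\big[e(n)\cdot\nabla_J\varphi\big],
\end{equation}
where $\nabla_J$ is the total derivative. The last term is at most
$C\,\E(1+\|\nabla_Jm\|_\HS)/(\delta N)$, which is $o(1)$ by
(\ref{eq:stable}). The contribution of $D_0$ is at most
$C\sqrt k\,\E[\varphi\|D\|_\HS]/N$, which is also $o(1)$.

From $\psi(\s)\cdot\psi(\s')=N\xi(\ip\s{\s'})$ one finds that
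$B\,\nabla e(n)$ is the scalar $\xi'(q)+q\xi''(q)+O(\delta)$ plus a bounded
matrix of rank one. The trace $\tr(\widetilde A^{-1}\Pi)$ is bounded. On
$\cG_N$ it equals $\chi+O(\delta)+o(1)$, where $\chi$ is the Stieltjes
transform at $\mu$ of the semicircle law of variance $\xi''(q)$. This number
satisfies $\mu=1/\chi+\chi\xi''(q)$ and $\chi^2\xi''(q)<1$. Finally,
$\ip n{\nabla H(n)}=\mu q+O(\delta)$. So (\ref{eq:stein}) yields
\[
\Big[\frac q\chi-\chi\,\xi'(q)-C\delta\Big]\E\varphi\le o(1).
\]
Since $\xi'(q)\le q\xi''(q)<q/\chi^2$, the bracket is positive for small
$\delta$. Hence $\E\varphi\to0$.
\end{proof}

\subsection{The equation of state}

Fix $r_0$, $K\ge K_0$ and $r\in[r_0,1]$. Let $\ell_-(r)$ be the infimum of
$\lambda_-(s)$, and $\ell_+(r)$ the supremum of $\lambda_+(s)$, over
$|s-r|\le C_0/K$.

\begin{proposition}\label{prop:eos}
For all $B,\varepsilon>0$ there is $t_*$, independent of $N$, with the
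following property. Let $\s_0(J,\omega)$ be a stable protocol with
$\E[\|\s_0\|^2|J]\le B$ for all $J$. Run (\ref{eq:langevin}) from $\s_0$ for
an independent time $t$, uniform in $[1,t_*]$. Then, with high probability,
\begin{equation}\label{eq:eos}
\ell_-(r)-\varepsilon\le\E[\lambda(\s_t)\,|\,J]\le\ell_+(r)+\varepsilon .
\end{equation}
\end{proposition}

\begin{proof}
Let $\eta=\varepsilon/(16K)$. Choose $B'$ so that, given $J$, the event
$\|\s_0\|>B'$ has probability at most $\eta/2$. Let $\rho_t$ be the law of
$\s_t$ given $J$, $\omega$ and $t$, and suppose that $\|\s_0\|\le B'$. Its
second moment is at most some $B''$ independent of $t$, and its Poincar\'e
constant is at most $Ce^{Ct}$. By Girsanov's formula, $\rho_1$ has relative
entropy $O(N)$ with respect to the Gaussian law of $\s_0+\sqrt2W_1$. Hence
$\KL(\rho_1\|\pi_r)\le CN$, and (\ref{eq:fisher}) gives
\begin{equation}\label{eq:budget}
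\int_1^\infty I(\rho_t)\,dt\le C .
\end{equation}

Choose countably many gapped pairs $(q_i,\mu_i)$, with
$\delta_i=\delta(q_i,\mu_i)$, whose $\delta_i/10$-neighborhoods cover all
gapped pairs. Enumerate the pairs $(i,\tau)$ with $\tau\in\mathbb N$.

We claim that there is an integer $n$ with the following property. Let
$N\ge n$ and $J\in\cG_N$. Let $\rho$ have a smooth positive density, second
moment at most $B''$, $I(\rho)\le1/n$, and Poincar\'e constant at most
$N/n$. Then:
\begin{enumerate}
\item[(a)] $\int\lambda\,d\rho\ge\ell_-(r)-\varepsilon/2$;
\item[(b)] if $\int\lambda\,d\rho>\ell_+(r)+\varepsilon/2$, then for one of
the first $n$ pairs $(i,\tau)$ the vector $M_\tau(\s)$ is a
$(q_i,\mu_i,\delta_i)$-well with $\rho$-probability at least $1/2$.
\end{enumerate}
Otherwise the counterexamples for $n=1,2,\dots$ form a local equilibrium,
and Proposition \ref{prop:local} applies to it. Since
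$\lambda=\Lambda_s(q)\ge\lambda_-(s)$, statement (a) holds eventually along
the subsequence. So (b) must fail, and $\lambda>\Lambda_s(q_m(s))$. By
(\ref{eq:plateau}) this forces $q>q_m(s)$. Then $q>0$ and
$\chi^2\xi''(q)\ne1$, so $(q,\mu)$ is gapped. By (\ref{eq:tap}), one fixed
pair $(i,\tau)$ satisfies the conclusion of (b) eventually along the
subsequence. This contradiction proves the claim.

By (\ref{eq:budget}) we can choose $t_*$ so that $I(\rho_t)>1/n$ for at most
a fraction $\eta/2$ of the times in $[1,t_*]$. For large $N$ and
$J\in\cG_N$, the claim then applies to $\rho_t$ outside an event of
conditional probability $\eta$. As $|\lambda|\le2K$, this event shifts the
mean pressure by at most $\varepsilon/4$, and (a) gives the lower bound.

Each $M_\tau(\s_t)$ is a stable protocol. By (b) and Proposition
\ref{prop:wells}, the event that the claim applies and
$\int\lambda\,d\rho_t>\ell_+(r)+\varepsilon/2$ has probability $o(1)$. Its
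conditional probability given $J$ therefore tends to zero in probability.
This gives the upper bound.
\end{proof}

\section{Inflation and deflation}\label{sec:cycle}

For a law $\rho$ on $\R^N$ define
\begin{equation}
\Psi_r(\rho)=\frac1N\big[\log Z_r-\KL(\rho\|\pi_r)\big]
=\frac1N\int(U_r-\log\rho)\,d\rho .
\end{equation}
At fixed $J$ and $r$ the dynamics cannot decrease $\Psi_r$, also when it is
run for an independent random time. Since $0\le V''\le K$, a change of
radius by $h$, of either sign, gives
\begin{equation}\label{eq:work}
\Psi_{r+h}(\rho)\ge\Psi_r(\rho)+\frac h2\int\lambda\,d\rho-\frac{Kh^2}2 ,
\end{equation}
where $\lambda$ is the pressure at radius $r$.

We next compare the soft and hard constraints. Fix $r\in(0,1]$ and
$J\in\cK$, and take $N$ large. We write $\epsilon_K$ for deterministic
errors that vanish as $K\to\infty$. By Laplace's method,
$e^{-NV(\|\s\|^2-r)}d\s$ has total mass
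$\exp N[\frac12\log(2\pi er)+\epsilon_K]$. Let $\nu_r$ be this measure,
normalized. Under $\nu_r$, $\|\s\|^2$ concentrates at $r+\epsilon_K$.

Put $\hat\s=\sqrt r\,\s/\|\s\|$. Then
\[
N^{-1}|\zeta H(\s)-H(\hat\s)|\le C\min\big(1,|\|\s\|^2-r|\big)
\le\tfrac12V(\|\s\|^2-r)+C'/K .
\]
So $U_r\le H(\hat\s)-NV/2+C'N/K$. The measure $e^{H(\hat\s)-NV/2}d\s$ is a
product in polar coordinates, and relative entropy decreases under
$\s\mapsto\hat\s$. Hence
\begin{equation}\label{eq:project}
\Psi_r(\rho)\le\Phi_r(\hat\rho)+\tfrac12\log(2\pi er)+\epsilon_K ,
\end{equation}
where $\hat\rho$ is the law of $\hat\s$ and $\Phi_r$ is the functional
(\ref{eq:Phi}) on the sphere $\|\s\|^2=r$.

Conversely, take a law $\hat\rho$ on the sphere $\|\s\|=1$, and multiply a
sample by an independent radius distributed as $\|\s\|$ under $\nu_1$. The
resulting law $\rho$ has $\KL(\rho\|\nu_1)=\KL(\hat\rho\|\nu)$, so
\begin{equation}\label{eq:thicken}
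\Psi_1(\rho)\ge\Phi(\hat\rho)+\tfrac12\log(2\pi e)-\epsilon_K .
\end{equation}

A \emph{sweep} moves the radius between $r_0$ and $1$ in equal steps of size
at most $K^{-2}$. Before each step it runs the dynamics as in Proposition
\ref{prop:eos}, with accuracy $1/K$. The number of steps does not depend on
$N$, so stability and the bound on second moments are preserved throughout.
The quadratic errors in (\ref{eq:work}) add up to at most $1/K$.

The functions $\lambda_\pm$ are bounded on $[r_0/2,3/2]$. They are
continuous outside a countable set, because $q_-$ and $q_m$ are monotone.
The Riemann sums of $\ell_\pm$ along a sweep are therefore
$\int_{r_0}^1\lambda_\pm+\epsilon_K$. Summing (\ref{eq:work}) and using
(\ref{eq:eos}), we obtain, with high probability,
\begin{align}
\text{inflation:}\qquad
\Psi_1(\rho_{\rm final})&\ge\Psi_{r_0}(\rho_{\rm initial})
+\frac12\int_{r_0}^1\lambda_-(r)\,dr-\epsilon_K,\label{eq:inflate}\\
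\text{deflation:}\qquad
\Psi_{r_0}(\rho_{\rm final})&\ge\Psi_1(\rho_{\rm initial})
-\frac12\int_{r_0}^1\lambda_+(r)\,dr-\epsilon_K.\label{eq:deflate}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Start from $\nu_{r_0}$, inflate to radius $1$, and output $\s/\|\s\|$. Since
$|\zeta H|\le CN\|\s\|^2$, we have
$\Psi_{r_0}(\nu_{r_0})\ge\frac12\log(2\pi er_0)-Cr_0-\epsilon_K$. By
(\ref{eq:inflate}), (\ref{eq:project}) and Lemma \ref{lem:var}, with high
probability
\[
\Phi(\rho_J)\ge\frac12\int_{r_0}^1\Big[\lambda_-(r)-\frac1r\Big]dr-Cr_0-\epsilon_K
\ge P-\frac{\xi(r_0)}2-Cr_0-\epsilon_K .
\]
Choose $r_0$ small and then $K$ large.

It remains to check that the final normalization preserves stability. Before
it, the output is Lipschitz in $J$, with a constant independent of $N$ and
of the seed. Its law is at most $e^{CN}\pi_r$ at every stage: this holds
initially, is preserved by the dynamics, and survives each change of radius
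with a larger $C$. The final law thus has Lebesgue density at most $e^{CN}$.
So $\|\s\|\le a$ has probability at most $(Ca)^N$, and $\E\|\s\|^{-2}=O(1)$.
The maps $\s/\max(\|\s\|,a)$ therefore converge in $W^{1,2}$ as $a\to0$, and
their limit has $\E\|\nabla_J(\s/\|\s\|)\|_\HS^2=O(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take any stable sampler and multiply its output by an independent radius, as
in (\ref{eq:thicken}). The result is a stable protocol with bounded
conditional second moment. Deflate it to $r_0=r_*$. By (\ref{eq:project})
and the theorem of Talagrand and Chen, with high probability every law
$\rho$ satisfies
\[
\Psi_{r_*}(\rho)\le\Peq(r_*)+\tfrac12\log(2\pi er_*)+\epsilon_K .
\]
Combine this with (\ref{eq:thicken}), (\ref{eq:deflate}) and
$\Peq(r_*)=P(r_*)$. With high probability,
\[
\Phi(\rho_J)\le P(r_*)+\frac12\int_{r_*}^1\Big[\lambda_+(r)-\frac1r\Big]dr
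+\epsilon_K=P+\Delta+\epsilon_K .
\]
Taking $K$ large completes the proof.
\end{proof}

\section{Summary and perspectives}\label{sec:summary}

We have obtained three results. (i) In every finite mixture without field,
slow inflation reaches the free entropy given by the Crisanti--Sommers
functional with monotonicity removed and the bound $x\le1$ kept. (ii) When
$f'''/(f'')^{3/2}$ is unimodal this value is optimal among stable samplers
at all temperatures, and it fixes the energy and entropy of every optimal
protocol. (iii) In any mixture it is optimal for $T\ge T_d$ and for small
$T$.

Rescaled to a sphere of fixed radius, inflation cools the $p$-spin term
through the temperatures $Tr^{-p/2}$. In the single-$p$-spin model it is an
ordinary slow cooling, which is thus optimal. In a multi-$p$-spin model it
cools the different interactions at different rates. We have not determined
the state reached by an ordinary cooling or by a quench in that case. Nor
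have we treated the thermalized initial conditions of
Ref.~\onlinecite{CCGR}, for which the natural next step is to impose a fixed
overlap with the initial configuration.

For mixtures with $y$ not unimodal, at intermediate temperatures, our two
bounds may differ by $\Delta$. This term is the area of a possible
hysteresis loop. When $\Lambda_r$ has two interior minima, our argument does
not prevent a deflated system from staying in the marginal state of larger
pressure. We expect $P$ to be optimal there as well, but we have not proved
it.

\appendix
\section{The Hessians at arbitrary configurations}\label{sec:app}

We prove Lemma \ref{lem:wick}. The use of a net to control the Hessian at
all points follows Subag \cite{Subag}.

(a) First fix the vectors, and compress all matrices to the orthogonal
complement of their span. On $\cK$ this changes normalized traces by
$O(1/N)$. In an orthonormal basis of the complement, differentiation of the
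covariance of $H$ gives
\[
\E\big[(X_i)_{ab}(X_j)_{cd}\big]
=\frac{\xi''(\ip{\s^i}{\s^j})}N(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}),
\qquad
\E\big[Y_{ab}(X_j)_{cd}\big]
=\frac{\kappa_j}N(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}),
\]
and $Y$ itself has a covariance of the same form. The compressed matrices
are thus linear combinations, with bounded coefficients, of $n+1$
independent GOE matrices.

By Voiculescu's theorem \cite{AGZ}, normalized traces of products of
independent GOE matrices converge in probability to the moments of a free
semicircular family. These moments are sums over non-crossing pairings.
Sorting the pairings by the partner of $Y$ gives (\ref{eq:wick}) in
probability, at a rate that does not depend on the fixed vectors.

Let $\mathcal D(J)$ be the difference between the trace on the left of
(\ref{eq:wick}) and the sum on the right, evaluated at the point of $\cK$
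nearest to $J$. It is bounded, so $\E\mathcal D\to0$. We have
$|\tr(XX')|\le N^{-1/2}\|X\|_\HS\|X'\|_\op$. Hence, by (\ref{eq:dJ}),
$\mathcal D$ is $C/N$-Lipschitz in $J$. Gaussian concentration shows that
$|\mathcal D|>\varepsilon$ has probability at most $2e^{-c\varepsilon^2N^2}$
for large $N$.

The function $\mathcal D$ is also $C$-Lipschitz in the vectors, which admit
an $\varepsilon$-net of size $e^{C(\varepsilon,n)N}$. A union bound gives
(\ref{eq:wick}) uniformly, with high probability. Define $\cG_N$ as the
subset of $\cK$ on which the errors are at most $1/n_N$ for all $n\le n_N$,
where $n_N\to\infty$ slowly enough. When all the points coincide,
(\ref{eq:wick}) is the recursion for the moments of the semicircle law.

(b) Fix $\s$. The compression of $\nabla^2H(\s)$ to $\s^\perp$ is a GOE
matrix. The average of its $k$ largest eigenvalues has expectation at most
$2\sqrt{\xi''(\|\s\|^2)}+o(1)$. By (\ref{eq:dJ}) this average is
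$C/\sqrt{kN}$-Lipschitz in $J$. So the $k$-th eigenvalue exceeds
$2\sqrt{\xi''(\|\s\|^2)}+\gamma/2$ with probability at most
$e^{-ck\gamma^2N}$. By interlacing, the same bound holds for the $(k+1)$-th
eigenvalue of $\nabla^2H(\s)$. For large $k$ we may take a union bound over
a fine net of size $e^{C(\gamma)N}$. The Lipschitz continuity of the Hessian
on $\cK$ extends the estimate, with $\gamma$ in place of $\gamma/2$, to all
$\|\s\|\le2$. \qed

\end{document}
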